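# Approximation Schemes for Minimum Irreducible Infeasible Subsystem Covers in Minor-Free Flow Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

An infeasible network flow system can be repaired by dropping flow balance equations and flow bounds. A smallest repair of this kind is a minimum irreducible infeasible subsystem cover. We show that local search is a polynomial time approximation scheme for this problem on networks that exclude a fixed minor, for instance planar networks, with arbitrary supplies and bounds. The same holds if only balance equations may be dropped. The proof rests on a separator theorem for flows, in which the size of the separator depends on the number of terminals and not on the size of the network.

On graphs of maximum degree three, both problems are NP-hard to approximate within some logarithmic factor. Hence, unless P = NP, a graph class closed under topological minors admits an approximation scheme if and only if it excludes a minor. For binary encoded data, exact solution is NP-hard already for treewidth two. As a by-product, we obtain an approximation scheme for facility location with hard capacities, uniform opening costs, and splittable demands on graphs of bounded genus.

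## 1 Introduction

When a linear model has no solution, one would like to know the fewest constraints that have to be given up. A set of constraints whose deletion restores feasibility must meet every irreducible infeasible subsystem (IIS), and is therefore called an *IIS cover*, or simply a *cover*.

We study covers of the flow system

$$\partial x(v)=b(v)\quad\text{for all } v\in V, \tag{1a}$$

$$\ell_a\le x_a\le u_a\quad\text{for all } a\in A. \tag{1b}$$

Here $G=(V,A)$ is a directed graph with $n$ nodes, and $\partial x(v)$ is the flow leaving $v$ minus the flow entering $v$. The data are rational, encoded in binary, and satisfy $\ell\le u$. We write $|I|$ for the encoding length of an instance, $\mathcal F$ for the set of all constraints, and $\sigma_v$ for the balance equation of $v$. The two bounds of an arc count as separate constraints. Minors, degrees, genus, and treewidth refer to the underlying undirected graph.

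Joormann and Pfetsch [18] introduced three minimization problems for (1). In MIC any constraint may be dropped, in MINC only balance equations (*node covers*), and in MIAC only bounds (*arc covers*). They proved that all three are APX-hard, gave approximation factors linear in $n$ for MIC and MIAC, and asked for further tractable cases of MINC. Their motivation came from gas transport, where networks are typically close to planar.

This article determines which kinds of network structure make MIC and MINC approximable to any precision. In Sect. 2 we show that bounded degree does not help, and that even treewidth two does not allow exact solution. The latter conflicts with the treewidth results stated in [18], see Remark 5.

Sect. 3 contains the main tool. In a graph without a $K_h$ minor, a flow with $k$ terminals can be split into two subflows that divide the terminals in a balanced way and exchange flow at only $O_h(\sqrt k)$ nodes (Theorem 7). The two subflows may use the same arcs, but never in opposite directions. Applied to the difference of two solutions, the split therefore respects all common flow bounds exactly.

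In Sect. 4 we deduce that exchanging $O_h(1/\varepsilon^2)$ constraints at a time gives a $(1+\varepsilon)$-approximation for MIC and MINC. This is a polynomial time approximation scheme (PTAS), and it leads to a dichotomy for all graph classes closed under topological minors (Theorem 13). The method also handles flow costs and weights of bounded ratio. On surfaces, it allows mandatory balance equations. For MIAC we obtain a weaker result, in which a small fraction of the dropped constraints may be balance equations.

### 1.1 Literature Overview

Chinneck [8] surveys infeasibility analysis. For general linear systems, Amaldi and Kann [2] give strong inapproximability results for minimum IIS cover, and Bérczi et al. [5] study its parameterized complexity. The IISs of (1) were characterized by Joormann, Orlin, and Pfetsch [17]. The exact algorithms in [18] include MIAC on cactus graphs and MINC on paths. We are not aware of a previous constant factor approximation for MIC or MINC on planar networks.

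Node covers are related to source location, where one selects few nodes from which given demands can be served. Submodular covering gives factors logarithmic in the total demand for such problems, see Kortsarz and Nutov [19]. Arc covers are related to fixed cost flows, which are label cover hard by results of Even et al. [13] and Chakrabarty et al. [6].

The analysis of local search by separators goes back to Mustafa and Ray [21] and to Chan and Har-Peled [7]. It uses the recursive divisions of Frederickson [14]. Cohen-Addad, Klein, and Mathieu [9] applied it to clustering and to uncapacitated facility location with uniform opening costs in minor-free graphs. Their work is the closest to ours, and Sect. 4 follows the same pattern. They contract each node into its nearest facility and separate the resulting minor. Such a contraction loses the flow bounds, so we need a different construction. Applying the separator theorem of Alon, Seymour, and Thomas [1] to $G$ itself does not suffice either, because a minimum cover can be much smaller than $\sqrt n$.

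Decomposing the difference of two flows into paths is a standard step for capacitated facility location, see Korupolu et al. [20] and Pál et al. [22]. In general metrics, local search gives constant factors [4]. In minor-free metrics, Cohen-Addad et al. [10] obtained quasi-polynomial time schemes for capacitated clustering problems. Uncrossing flow paths on a surface is classical, and our treatment of vortices follows Grohe [15]. The new step is to combine uncrossing with the graph minor structure theorem to separate the flow itself.

### 1.2 Preparatory Notions

We treat the following common generalization of MIC and MINC, called WIC. In addition to (1), we are given

- a set $\mathcal R\subseteq\mathcal F$ of *removable* constraints such that $\mathcal F\setminus\mathcal R$ is feasible,
- rational weights $\omega\colon\mathcal R\to[1,W]$, and
- rational costs $c_a\ge0$ for $a\in A$.

The task is to find $C\subseteq\mathcal R$ minimizing

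$$\operatorname{val}(C):=\omega(C)+\min\Big\{\sum_{a\in A}c_a|x_a| \;:\; x\text{ satisfies }\mathcal F\setminus C\Big\}. \tag{2}$$

The value is $\infty$ if $C$ is not a cover, and it can be computed by linear programming. For $\omega\equiv1$ and $c\equiv0$, the choice $\mathcal R=\mathcal F$ gives MIC, and $\mathcal R=\{\sigma_v: v\in V\}$ gives MINC.

We use two elementary facts about tree decompositions, see [12]. First, every clique is contained in a bag. Second, if $k$ objects are assigned to the nodes of a tree, then some tree node, a *centroid*, has at most $k/2$ objects in each *branch*, i.e., in each component left after its removal.

An *adhesion set* is the intersection of two adjacent bags. The *torso* of a bag is the subgraph it induces, with each of its adhesion sets completed to a clique.

A graph $H$ is *$p$-almost embeddable* if there is a set $Z$ of at most $p$ nodes, the *apices*, such that $H-Z=H_0\cup H_1\cup\dots\cup H_s$ with $s\le p$ and the following properties.

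1. $H_0$ is drawn without crossings in a surface of Euler genus at most $p$.
2. There are disjoint closed discs $D_1,\dots,D_s$ in the surface. The drawing meets $D_i$ exactly in the nodes of $V(H_0)\cap V(H_i)$, and these lie on the boundary of $D_i$.
3. The *vortices* $H_1,\dots,H_s$ are pairwise disjoint. If $v_1,\dots,v_d$ are the nodes on the boundary of $D_i$ in their order, then $H_i$ has a path decomposition $B_1,\dots,B_d$ with $v_j\in B_j$ and $|B_j|\le p$.

Our algorithmic results rely on the following two theorems.

**Theorem 1** (Robertson and Seymour [24]). *For every $h$ there is $p\geq 1$ such that every graph without a $K_h$ minor has a tree decomposition whose torsos are $p$-almost embeddable and whose adhesion sets have at most $p$ nodes.*

**Theorem 2** (Demaine et al. [11]). *For fixed $g$, a graph of Euler genus at most $g$ with a dominating set of size $d$ has treewidth $O(\sqrt d)$.*

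## 2 Complexity of Minimum IIS Cover in Sparse Networks

We first mark the limits of what an algorithm can achieve. All instances in this section are connected and satisfy $b(V)=0$ and $u\ge0$, as assumed in [18]. The first reduction adapts the set cover construction used there for MIAC.

**Proposition 3.** *There is a constant $c_0>0$ such that MIC and MINC are NP-hard to approximate within $c_0\ln n$ on graphs of maximum degree three.*

*Proof.* Let nonempty sets $S_1,\dots,S_d$ with union $U$ form a set cover instance with optimum $\kappa$. For each pair $(j,e)$ with $e\in S_j$, create two nodes $y_{j,e}$, $y'_{j,e}$ and the arc $(y_{j,e},y'_{j,e})$. For each $j$, join the nodes $y_{j,e}$ by a directed path $Y_j$. For each $e$, join the nodes $y'_{j,e}$ by a directed path $Y'_e$, whose last node has supply $-1$. All these arcs have bounds $[0,|U|]$.

Add a directed path $w_1,\dots,w_d$, and for each $j$ an arc from the first node of $Y_j$ to $w_j$. These arcs have bounds $[0,0]$. Set $b(w_1)=|U|$ and all remaining supplies to zero. The maximum degree is at most three.

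Given a set cover, drop the equations of $w_1$ and of the first nodes of the chosen paths $Y_j$. Every element can then receive one unit from a set containing it. So there is a node cover of size $\kappa+1$.

Conversely, let $C$ be any cover. For $e\in U$, let $R_e$ be the set of nodes from which the last node of $Y'_e$ can be reached. No arc enters $R_e$, and $b(R_e)=-1$. Hence, for some $v\in R_e$, the cover contains $\sigma_v$ or the lower bound of an arc with tail $v$. For every such constraint, select $S_j$ if $v$ lies on $Y_j$, and select any set containing $e'$ if $v$ lies on $Y'_{e'}$. This gives a set cover of size at most $|C|$.

Set cover is NP-hard to approximate within some constant times the logarithm of the instance size [23]. Since $\kappa+1\le2\kappa$, the claim follows. ∎

In the next result, ETH denotes the exponential time hypothesis.

**Theorem 4.** *MIC and MINC are NP-hard on planar networks of treewidth two. Unless ETH fails, neither problem has a $(1+\varepsilon)$-approximation on these networks with running time $f(\varepsilon)\,|I|^{o(1/\varepsilon)}$, for any function $f$.*

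*Proof.* In the $k$-SUM problem, we are given sets $S_1,\dots,S_k$, each of at least two positive integers, and a target $t$. The question is whether one can choose a number from each set such that the total is $t$.

Let $B$ be an integer larger than all given numbers. Create two *hubs* $y,y'$ with $b(y)=-t$ and $b(y')=t-kB$. For each set $S_i=\{a_1>\dots>a_d\}$, join the hubs by a path with new inner nodes $v_1,\dots,v_d$ of supply zero and the following arcs:

| arc | bounds |
|---|---|
| $(v_1,y)$ | $[1,\ a_1]$ |
| $(v_{j-1},v_j)$ for $j=2,\dots,d$ | $[-a_j,\ B-a_{j-1}]$ |
| $(v_d,y')$ | $[0,\ B-a_d]$ |

Finally, add nodes $w,w'$ with $b(w)=kB$ and $b(w')=0$, and arcs $(w,w')$ and $(w',y)$ with bounds $[0,0]$. The graph is planar and has treewidth at most two.

Suppose the $k$-SUM instance has a solution. If $a_j$ is chosen from $S_i$, drop the equation of $v_j$ on the $i$-th path. Send $a_j$ units from $v_j$ to $y$ and $B-a_j$ units to $y'$. The bounds hold because the numbers are sorted. Together with $\sigma_w$, this gives a node cover of size $k+1$.

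Now let $C$ be any cover with $|C|\le k+1$. For each of the $k$ paths, its bounds and the equations of its inner nodes form an infeasible subsystem, since the inner nodes have to export at least one unit. The constraints of $w$, $w'$, and their two arcs form another one. These $k+1$ subsystems are disjoint. So $C$ contains exactly one constraint from each, and the equations of the hubs are kept.

In the last subsystem, only the removal of $\sigma_w$ suffices, so no flow reaches $y$ from $w'$. A path on which a bound is dropped delivers a total of zero to the hubs. A path on which $\sigma_{v_j}$ is dropped delivers at most $a_j$ to $y$ and at most $B-a_j$ to $y'$. The hubs need $kB$ units in total. Hence an equation is dropped on every path and all these estimates are tight. The selected numbers $a_j$ thus sum to $t$.

It follows that a $(1+\varepsilon)$-approximation with $\varepsilon=1/(k+2)$ decides $k$-SUM.

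To finish, take a Subset Sum instance with $M$ positive numbers and split them evenly into $k$ groups. Let $S_i$ consist of the subset sums of the $i$-th group, each increased by one, and increase the target by $k$. For $k=M$ this reduction is polynomial, which gives NP-hardness.

Under ETH, there is $\delta>0$ such that Subset Sum with $M$ numbers of $O(M)$ bits cannot be solved in time $O(2^{\delta M})$. This follows from the sparsification lemma [16] and the standard reduction from 3-SAT. For fixed $k$, our instance has size $2^{M/k}M^{O(1)}$. A running time as in the statement would therefore contradict ETH for a large enough constant $k$. ∎

**Remark 5.** Two variants of this construction are worth recording.

*MIAC is NP-hard for treewidth two.* Set $b(y)=t$ and $b(y')=-t$, and join $y$ to $y'$ by $k$ directed paths. The $i$-th path has one arc with bounds $[a,a]$ for each $a\in S_i$. The flow along a path is constant, so at most one of its arcs satisfies both bounds. An arc cover of size $\sum_i(|S_i|-1)$ thus exists exactly if the $k$-SUM instance is solvable.

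*MIC is NP-hard on trees.* Take a Subset Sum instance with positive numbers $a_1,\dots,a_k$ and target $t<\sum_i a_i$. Attach $k$ leaves with supplies $a_i$ to a center with supply $-t$. Attach one more node with supply $t-\sum_i a_i$ by a path of two arcs, and let all bounds be $[0,0]$. A cover of size $k+1$ must drop the equation of this last node and one constraint for each of the $k$ leaves. The leaves for which it drops a bound must then have total supply $t$. Conversely, each solution gives such a cover.

Theorem 42 and Proposition 43 of [18] (in the numbering of the preprint) state that all three problems are fixed parameter tractable in the treewidth. For binary encoded data, this cannot hold unless P = NP. The formulas used there compare sums over universally quantified sets, whereas the theorem of Arnborg et al. [3] permits numerical evaluations only of the free set variables.

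## 3 Separators for Flows

In this section there are no bounds or supplies. A vector $z\in\mathbb R^A$ *touches* a node if it is nonzero on some arc incident with that node.

**Definition 6.** A *marked flow* is a pair $(z,T)$ with $z\in\mathbb R^A$, $T\subseteq V$, and $\partial z(v)=0$ for all $v\notin T$. The nodes of $T$ are its *terminals*. A *division* of $(z,T)$ is a family of marked flows $(z^1,T_1),\dots,(z^q,T_q)$ with the following properties.

- (D1) For each arc $a$, there are $\theta^1_a,\dots,\theta^q_a\ge0$ with sum one such that $z^i_a=\theta^i_az_a$.
- (D2) $T\subseteq T_1\cup\dots\cup T_q$, and every node of $T$ touched by $z^i$ belongs to $T_i$.

A set $X\subseteq V$ is a *separator* of $(z,T)$ if there is a division with $q=2$ such that

$$T_1\cup T_2=T\cup X,\qquad T_1\cap T_2=X,\qquad |T_i\setminus X|\le\tfrac23|T|\quad(i=1,2).$$

If one member of a division is divided further, the result is again a division. Note that a separator of a flow need not disconnect the graph.

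**Theorem 7.** *Let $(z,T)$ be a marked flow on $G$ with $k\ge1$ terminals.*

*a. If $G$ has no $K_h$ minor, there is a separator of size $O_h(\sqrt k)$.*

*b. If $G$ has Euler genus at most $g$, there is a separator $X\subseteq T$ of size $O_g(\sqrt k)$.*

*c. If $G$ has treewidth at most $\tau$, there is a separator of size at most $\tau+1$.*

We prove this in Sect. 3.2. The idea is to remove most non-terminals while keeping track of the topology, until a graph of treewidth $O(\sqrt k)$ remains.

### 3.1 Elimination of Nodes

Fix $(z,T)$. Reverse the arcs with negative flow and delete those with zero flow. As long as some directed cycle avoids $T$, subtract the largest possible multiple of it, set this multiple aside, and delete the arcs whose flow becomes zero. Afterwards, every directed cycle contains a terminal.

Let $v$ be a non-terminal with arcs $(v',v)$ and $(v,v'')$, and let $\delta$ be the smaller of their two flow values. To *split off* this pair, subtract $\delta$ from both arcs, delete those that drop to zero, and add a new arc $(v',v'')$ with flow $\delta$. Parallel arcs and loops are allowed.

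This operation preserves the net outflow of every node. It also preserves the property that all directed cycles meet $T$, so loops occur only at terminals. In particular, $v',v''\ne v$, and the number of arcs at $v$ decreases. As flow is conserved at $v$, we can continue until $v$ is isolated, and then delete it. We say that $v$ has been *eliminated*.

After any sequence of eliminations, each arc represents a directed walk in the reoriented graph. All inner nodes of this walk have been eliminated. The walks, weighted by the flow values of their arcs, together with the cycles set aside, add up to $z$.

**Lemma 8.** *Suppose that a graph containing all arcs at a non-terminal $v$, and no other edges at $v$, is drawn without crossings in a surface. Then $v$ can be eliminated such that the drawing stays free of crossings. The new arcs can be drawn arbitrarily close to the former arcs at $v$.*

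*Proof.* As long as $v$ is not isolated, it has both entering and leaving arcs. Hence some entering arc $(v',v)$ and some leaving arc $(v,v'')$ are consecutive in the cyclic order around $v$. Split off this pair. Draw the new arc from $v'$ alongside $(v',v)$, through the angle between the two arcs at $v$, and alongside $(v,v'')$ to $v''$. It crosses nothing. ∎

The next lemma turns a tree decomposition of the remaining graph into a separator.

**Lemma 9.** *Let $G'$ arise by eliminating some non-terminals. Suppose its nodes are partitioned into a set $Y$ and a possibly empty family of sets $K$, each of which contains at most $k/2$ terminals. Suppose further that $G'[Y]$ has a tree decomposition such that, for each $K$, all outside neighbors of $K$ in $G'$ lie in a common bag. Then some bag is a separator of $(z,T)$.*

*Proof.* Assign each terminal in $Y$ to a bag containing it. Assign each set $K$, with its terminals, to a bag containing its outside neighbors. Let $X$ be the bag of a centroid with respect to the $k$ terminals.

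For each branch, form a *block* from the nodes of $Y\setminus X$ that occur in its bags and the sets $K$ assigned to it. Each set $K$ assigned to the centroid forms a block of its own. The blocks partition $V(G')\setminus X$, no arc of $G'$ joins two of them, and each contains at most $k/2$ terminals.

Group the blocks into sets $V_1,V_2$ with at most $2k/3$ terminals each. To do so, let $V_1$ be a block with at least $k/3$ terminals if there is one. Otherwise, add blocks to $V_1$ until it has at least $k/3$ terminals or no block is left.

Let $z^2$ be the weighted sum of the walks represented by the arcs of $G'$ with an end in $V_2$. Let $z^1$ consist of all other walks and the cycles set aside. Put $T_i:=X\cup(T\cap V_i)$. Property (D1) holds because all walks follow the direction of $z$.

An eliminated node occurs only inside walks and on cycles, so both $z^1$ and $z^2$ are conserved there. All arcs of $G'$ at a node $v\in V_i$ contribute to $z^i$. Hence $\partial z^i(v)=\partial z(v)$ and $\partial z^{3-i}(v)=0$. This shows that $(z^i,T_i)$ is a marked flow.

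Finally, a terminal is never an inner node of a walk and lies on no cycle set aside. So a terminal in $V_i$ is not touched by $z^{3-i}$, which gives (D2). ∎

### 3.2 Graphs without a Fixed Minor

*Proof of Theorem 7.* Part c follows from Lemma 9 with $Y=V$ and no eliminations.

For part b, eliminate all non-terminals using Lemma 8. The remaining graph has node set $T$ and Euler genus at most $g$. By Theorem 2, its treewidth is $O_g(\sqrt k)$. Now apply Lemma 9 with $Y=T$.

For part a, take a tree decomposition of $G$ as in Theorem 1. Assign each terminal to a bag containing it, and let $U$ be the bag of a centroid. Every component $K$ of $G-U$ contains at most $k/2$ terminals. Its neighborhood $N(K)$ lies in an adhesion set, so it is a clique of size at most $p$ in the torso $H$ of $U$.

Call $K$ *occupied* if it contains a terminal, and define

$$S:=(T\cap U)\cup\bigcup_{K\text{ occupied}}N(K).$$

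Each terminal contributes at most $p$ nodes, so $|S|\le pk$. We proceed in three steps.

*Step 1: Unoccupied components.* Eliminate all nodes of the unoccupied components in any way. Each new arc that remains has both ends in one clique $N(K)$. Thus every arc with both ends in $U$ is now a loop at a terminal or parallel to an edge of $H$.

*Step 2: The surface.* Write $H-Z=H_0\cup\dots\cup H_s$ as in Sect. 1.2, and let $\Omega$ be the set of nodes on the boundaries of the discs. Our aim is to eliminate

$$L:=V(H_0)\setminus(S\cup\Omega).$$

A node of $L$ is not a terminal, lies in no vortex, and has no neighbor in an occupied component. Each of its arcs is therefore parallel to an edge of $H_0$ or joins it to an apex.

Modify the drawing of $H_0$ as follows.

- Draw every arc that is parallel to an edge of $H_0$ next to that edge.
- Keep the edges of $H_0$ with both ends in $S$, and erase its other edges.
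- For each arc between a node $v\in L$ and an apex, draw a short curve from $v$ to a new private copy of that apex.

The copies serve only for the drawing. There are no crossings, and the discs are met only in $\Omega$.

Eliminate the nodes of $L$ one after another using Lemma 8, keeping the new arcs outside the discs. Then erase the copies of the apices together with their arcs. Let $G'$ be the graph of all remaining nodes and arcs, drawn or not, and put $Y:=U\setminus L$. The occupied components and their arcs have not been changed.

*Step 3: A tree decomposition on $Y$.* In each disc with boundary nodes $v_1,\dots,v_d$, draw the path $v_1,\dots,v_d$ along the boundary. Add a new center node adjacent to $v_1,\dots,v_d$. Call the resulting drawn graph $\Gamma$.

The graph $\Gamma$ has Euler genus at most $p$. It is dominated by $S\cap V(H_0)$ and the centers, that is, by at most $pk+p$ nodes. By Theorem 2, it has a tree decomposition with bags of size $O_h(\sqrt k)$.

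Delete the centers from all bags. For every vortex and every boundary node $v_j$, add $B_j$ to all bags that contained $v_j$. Finally, add $Z$ to all bags. The bags still have size $O_h(\sqrt k)$.

For a node $v$ of a vortex, the indices $j$ with $v\in B_j$ form an interval, and the corresponding nodes $v_j$ form a path in $\Gamma$. Hence the bags containing $v$ form a subtree. This includes the case $v=v_j$, since $v_j\in B_j$.

Each drawn edge, each edge of a vortex, and each pair consisting of an apex and a node of $Y$ is contained in a bag. We thus have a tree decomposition of the graph on $Y$ that consists of $G'[Y]$ and all edges of $H$ between nodes of $S$.

For an occupied component $K$, the set $N(K)$ is a clique in this graph, so it lies in a bag. Lemma 9, applied to $Y$ and the occupied components, gives the separator. ∎

### 3.3 Divisions into Small Flows

Repeated separation gives pieces of bounded size with little overlap. The recursion is that of Frederickson [14].

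**Lemma 10.** *Let $\alpha\ge1$ and $\beta\in\{0,\frac12\}$. Suppose every marked flow on $G$ with $k\ge1$ terminals has a separator of size at most $\alpha k^\beta$. For $\gamma\in(0,1]$, let*

$$r:=(36\alpha/\gamma)^{1/(1-\beta)}.$$

*Then every marked flow $(z,T)$ with $T\neq\emptyset$ has a division with*

$$1\le|T_i|\le r\quad\text{for all } i,\qquad\text{and}\qquad\sum_i|T_i|\le(1+\gamma)|T|.$$

*If the separators can always be chosen among the terminals, then also $T_i\subseteq T$.*

*Proof.* Separate recursively until all members have at most $r$ terminals. For $k:=|T|\le r$ there is nothing to do. We show by induction that for $k\ge r/3$ the procedure ends with

$$\sum_i|T_i|\le(1+\gamma)k-12\alpha k^\beta. \tag{3}$$

For $r/3\le k\le r$, this holds because $\gamma k^{1-\beta}\ge\gamma r^{1-\beta}/3=12\alpha$.

For $k>r$ we have $\alpha k^\beta<k/36$. The two members produced by a separator have $k_1$ and $k_2$ terminals, where

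$$k/3\le k_i\le 2k/3+\alpha k^\beta<k,\qquad k\le k_1+k_2\le k+2\alpha k^\beta .$$

These inequalities imply $k_1^\beta+k_2^\beta\ge\frac43k^\beta$. For $\beta=\frac12$, the minimum is attained at $(k/3,2k/3)$, and $\sqrt{1/3}+\sqrt{2/3}>\frac43$. By induction, the left-hand side of (3) is at most

$$(1+\gamma)(k+2\alpha k^\beta)-16\alpha k^\beta\le(1+\gamma)k-12\alpha k^\beta. \qquad ∎$$

## 4 Boundaries of the Approximability of Minimum IIS Cover

We consider WIC in three settings, which match the three parts of Theorem 7.

- **(a)** $G$ has no $K_h$ minor, and all balance equations are removable.
- **(b)** $G$ has Euler genus at most $g$. Whenever a bound of an arc is removable, so is the balance equation of its head.
- **(c)** $G$ has treewidth at most $\tau$, and all balance equations are removable.

We may assume $h\ge4$ and $\tau\ge2$. The conditions on $G$ are then preserved when arcs are subdivided. Given $\gamma\in(0,1]$, let $r$ be the number supplied by Theorem 7 and Lemma 10. It is $O_h(1/\gamma^2)$, $O_g(1/\gamma^2)$, and $O(\tau/\gamma)$, respectively.

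### 4.1 Local Search

The next lemma expresses the step from one cover to another through small exchanges, each of which is feasible on its own.

**Lemma 11.** *In each of the settings (a)–(c), let $C,C^*\subseteq\mathcal R$ be covers with $C^*\ne\emptyset$. Then there are covers $C_1,\dots,C_q\subseteq\mathcal R$ with $1\le q\le2|\mathcal F|$ and $|C_i\,\triangle\, C|\le3r$ such that*

$$\sum_{i=1}^q\big(\operatorname{val}(C_i)-\operatorname{val}(C)\big)\le\operatorname{val}(C^*)-\operatorname{val}(C)+6\gamma W\big(|C|+|C^*|\big). \tag{4}$$

*Proof.* Let $x$ and $x^*$ attain the minimum in (2) for $C$ and $C^*$, respectively. Subdivide each arc $a$ that has a bound in $C\cup C^*$ by a new node $t_a$. Let $z:=x^*-x$, with the same value on both halves of a subdivided arc.

We say that $\sigma_v$ is *located* at $v$, and that the bounds of a subdivided arc $a$ are located at $t_a$. Let $T$ be the set of locations of the constraints in $C\cup C^*$. Then $(z,T)$ is a marked flow on the subdivided graph, and $1\le |T|\le|C\cup C^*|$.

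Take a division $(z^i,T_i)$, $i=1,\dots,q$, from Lemma 10. It has $q\le2|T|\le 2|\mathcal F|$ members. Let $P_i$ be the set of nodes of $T$ that belong to $T_i$ and to no other $T_j$, and put $Q_i:=T_i\setminus P_i$.

Consider the excess $\sum_i|T_i|-|T|$. A node of $T$ occurring in $d\ge2$ sets contributes $d-1\ge d/2$ to it. A node outside $T$ occurring in $d$ sets contributes $d$. Hence

$$\sum_i|Q_i|\le2\gamma|T|. \tag{5}$$

Let $E_i$ contain $\sigma_v$ for each original node $v\in Q_i$. For each $t_a\in Q_i$, let it also contain the removable bounds of $a$ and the equation of the head of $a$. Then $|E_i|\le3|Q_i|$.

Moreover, $E_i\subseteq\mathcal R$. This is clear in settings (a) and (c). In setting (b), it follows from $Q_i\subseteq T$ and the assumption on heads. Define

$$C_i:=\{\text{members of }C\text{ located outside }T_i\}\ \cup\ \{\text{members of }C^*\text{ located in }P_i\}\ \cup\ E_i.$$

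Each node of $T_i$ accounts for at most three members of $C_i\,\triangle\,C$, so $|C_i\,\triangle\,C|\le3r$.

*Feasibility.* Put $x^i_a:=x_a+z^i_a$. For a subdivided arc, we use the value of $z^i$ on the half at its tail. We claim that $x^i$ satisfies $\mathcal F\setminus C_i$.

By (D1), $x^i_a$ lies between $x_a$ and $x^*_a$. Thus $x^i$ satisfies every bound outside $C\cup C^*$. For a subdivided arc $a$, there are three cases.

- If $t_a\notin T_i$, then $z^i$ vanishes on both halves by (D2). So $x^i_a=x_a$, and a violated bound of $a$ belongs to $C$ and hence to $C_i$.
- If $t_a\in P_i$, then all other $z^j$ vanish on both halves, where $z^i$ therefore equals $z$. So $x^i_a=x^*_a$, and a violated bound of $a$ belongs to $C^*$ and hence to $C_i$.
- If $t_a\in Q_i$, then all removable bounds of $a$ belong to $C_i$.

Now let $v$ be a node with $\sigma_v\notin E_i$. Then $v\notin Q_i$, and each subdivided arc entering $v$ falls under one of the first two cases. On such an arc, $z^i$ has the same value on both halves. Therefore

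$$\partial x^i(v)=\partial x(v)+\partial z^i(v).$$

If $v\notin T_i$, the right-hand side equals $\partial x(v)$. If $v\in P_i$, it equals $\partial x^*(v)$ by (D2). In both cases, $\sigma_v$ is satisfied or belongs to $C_i$. This proves the claim.

*Value.* The sets $T_i$ cover $T$, and the sets $P_i$ are disjoint. With (5), we obtain

$$\sum_i\big(\omega(C_i)-\omega(C)\big)\le\omega(C^*)-\omega(C)+3W\sum_i|Q_i|\le\omega(C^*)-\omega(C)+6\gamma W|T|.$$

By (D1), $x^i_a=(1-\theta^i_a)x_a+\theta^i_ax^*_a$ with $\sum_i\theta^i_a=1$. Convexity gives

$$\sum_i\big(|x^i_a|-|x_a|\big)\le|x^*_a|-|x_a|\qquad\text{for all } a\in A.$$

Multiplying by $c_a$, summing over all arcs, and adding the estimate for the weights yields (4). ∎

The algorithm needs neither an embedding nor a tree decomposition. For MIC and MINC, each evaluation of $\operatorname{val}$ amounts to one maximum flow computation.

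---

**Algorithm 1** WIC: Local Search

**Input:** An instance of WIC in setting (a), (b), or (c), and $\varepsilon\in(0,1]$.
**Output:** A cover contained in $\mathcal R$.

1. Set $\gamma\leftarrow\varepsilon/(24W)$, and choose $r$ accordingly.
2. Set $C\leftarrow\mathcal R$.
3. While some $C'\subseteq\mathcal R$ has $|C'\,\triangle\,C|\le3r$ and $\operatorname{val}(C')\le\operatorname{val}(C)-\varepsilon/(8|\mathcal F|)$, set $C\leftarrow C'$.
4. Return whichever of $C$ and $\emptyset$ has the smaller value.

---

**Theorem 12.** *Algorithm 1 returns a cover whose value is at most $1+\varepsilon$ times the optimum. Its running time is*

- *$|I|^{O_h(W^2/\varepsilon^2)}$ in setting (a),*
- *$|I|^{O_g(W^2/\varepsilon^2)}$ in setting (b), and*
- *$|I|^{O(\tau W/\varepsilon)}$ in setting (c).*

*Proof.* Let $C^*$ be optimal. If $C^*=\emptyset$, then Step 4 returns an optimal solution. Otherwise $\operatorname{val}(C^*)\ge1$.

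Suppose that $\operatorname{val}(C)>(1+\varepsilon)\operatorname{val}(C^*)$. Since $|C|\le\operatorname{val}(C)$ and $|C^*|\le\operatorname{val}(C^*)$, the right-hand side of (4) is at most

$$\Big(1+\frac\varepsilon4\Big)\operatorname{val}(C^*)-\Big(1-\frac\varepsilon4\Big)\operatorname{val}(C)<-\Big(\frac\varepsilon2-\frac{\varepsilon^2}4\Big)\operatorname{val}(C^*)\le-\frac\varepsilon4 .$$

The left-hand side has at most $2|\mathcal F|$ terms. Thus some $C_i$ satisfies the condition in Step 3, and the loop does not stop at $C$. This proves the approximation guarantee.

Initially, $\operatorname{val}(\mathcal R)\le W|\mathcal F|+\operatorname{val}(C^*)$. Hence there are at most $8W|\mathcal F|^2/\varepsilon$ iterations. Each of them evaluates (2) for $|\mathcal F|^{O(r)}$ sets. ∎

### 4.2 Consequences

Together with Sect. 2, this gives the announced dichotomy.

**Theorem 13.** *Let $\mathcal G$ be a class of graphs closed under topological minors. Consider MIC and MINC on networks whose underlying graph belongs to $\mathcal G$.*

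*a. If some $K_h$ is not a minor of any graph in $\mathcal G$, both problems have a PTAS with running time $|I|^{O_h(1/\varepsilon^2)}$.*

*b. Otherwise, both are NP-hard to approximate within $c_0\ln n$ for some constant $c_0>0$.*

*Proof.* Part a is Theorem 12 in setting (a) with $W=1$ and $c\equiv0$.

In part b, every graph is a minor of some member of $\mathcal G$. A minor of maximum degree at most three is also a topological minor [12]. So $\mathcal G$ contains all graphs of maximum degree three, and Proposition 3 applies. ∎

For fixed treewidth $\tau\ge2$, Theorem 12 gives the running time $|I|^{O(1/\varepsilon)}$ for MIC and MINC. By Theorem 4, the order of this exponent is optimal under ETH.

Lemma 11 drops balance equations where two pieces meet, so it does not apply to MIAC. However, the number of these equations can be kept small.

**Corollary 14.** *Fix $h$ and $\varepsilon\in(0,1]$. Let $G$ have no $K_h$ minor, and suppose that (1) has an arc cover of size $\kappa$. Then one can find in polynomial time a cover with at most $(1+\varepsilon)\kappa$ constraints, of which at most $\varepsilon\kappa$ are balance equations.*

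*Proof.* Apply Theorem 12 with $\mathcal R=\mathcal F$ and $c\equiv0$. Give weight $1$ to the bounds and weight $2/\varepsilon$ to the equations. The result has weight at most $(1+\varepsilon)\kappa\le2\kappa$. ∎

Our last application is *facility location with hard capacities*. The input is an undirected graph with nonnegative edge lengths, a demand $d_v\ge0$ at each node, and a set of possible facility nodes $i$ with individual capacities $\bar u_i$. Each facility can be opened at most once, at a common cost $f>0$.

The demands have to be assigned to open facilities within their capacities, and they may be split. Each unit of demand pays the shortest path distance to its facility. The goal is to minimize the sum of opening and assignment costs.

**Corollary 15.** *On graphs of fixed Euler genus, in particular on planar graphs, facility location with hard capacities, uniform opening costs, and splittable demands has a PTAS. No capacity is violated.*

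*Proof.* Assume that the instance is feasible, and let $D$ be the total demand. Set $b(v)=-d_v$ for each node. Orient each edge arbitrarily, and give it the bounds $[-D,D]$ and its length divided by $f$ as cost.

For each facility $i$, add a leaf $i'$ with supply zero and an arc $(i',i)$ with bounds $[0,\bar u_i]$ and cost zero. This does not change the genus. Let $\mathcal R$ consist of the equations $\sigma_{i'}$, with unit weights.

Dropping $\sigma_{i'}$ allows facility $i$ to supply up to $\bar u_i$ units. By path decomposition, $f\cdot\operatorname{val}(C)$ is the least cost of a solution that opens the facilities corresponding to $C$. No bound is removable, so Theorem 12 applies in setting (b). ∎

If demands and capacities are integers, an optimal assignment to the opened facilities can be chosen integral. The corollary therefore includes the case of unit clients, each served by one facility.

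## 5 Outlook

For MIC and MINC, an excluded minor is exactly what separates approximation schemes from logarithmic hardness among the classes closed under topological minors. The underlying separator theorem concerns arbitrary single-commodity flows and may be useful for other problems with hard capacities.

Our results do not narrow the approximability gap for MIAC on general networks, and we do not obtain a PTAS for MIAC on planar networks. Weights of unbounded ratio are not covered either. For planar MIC and MINC, the best exponent of the running time lies between the orders $1/\varepsilon$ (under ETH) and $1/\varepsilon^2$.

It would also be useful to know whether divisions as in Lemma 10, with $T_i\subseteq T$ and any bound $r$ depending only on $h$ and $\gamma$, exist in all graphs without a $K_h$ minor. This would extend Corollary 15 to these graphs.

Finally, flows in gas networks are coupled to pressures. Intermediate values between two solutions then need not be feasible, so an exchange argument for such systems will need a replacement for property (D1).
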